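# The Edge Budget of Deep Graph Neural Networks: Optimal Layer-wise Sparsification and the Role of Jumping Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sparsification gives each layer of a graph convolutional network (GCN) its own sparse aggregation matrix. Existing analyses either treat two layers or charge an edge cost for every layer. We determine how many edges, summed over all layers, are needed to reproduce a depth-$L$ GCN on $N$ nodes to accuracy $\epsilon$, simultaneously for all widths, weights and features. The worst-case answer is
$$\Theta\big(N\epsilon^{-2}\min\{L,\epsilon^{-2}\}\big).$$
Thus a network of any depth needs only $O(N\epsilon^{-4})$ edges in total, with no assumption on degrees or mixing time. The lower bound allows arbitrary rewiring. It shows that the first $\Theta(\epsilon^{-2})$ layers can be, on average, as expensive as the first one. The saturation in depth holds on every graph when the aggregation has a residual connection. It fails for trainable jumping connections from the input, where the budget is $\Theta(NL\epsilon^{-2})$ at every depth.

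## 1 Introduction

A GCN (Kipf & Welling, 2017) alternates neighborhood aggregation with a trainable map applied at each node. Aggregation costs one message per edge per layer, so large graphs are often sparsified. Deep models also use jumping connections, which let features bypass some aggregations.

Sun, Li & Wang (2025) studied how these two devices interact. For two hidden layers with a jump to the output, their generalization bound tolerates more pruning in the second layer than in the first. They recommend increasing sparsity with depth, and they leave open how sparsification errors accumulate in deep networks. Their benchmark is defined through a pruned matrix $A^*$, so it does not measure the loss relative to the original graph.

This paper asks how many edges a deep network needs in order to match the unpruned network, and in which layers they belong. Our major results are as follows.

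(1) **The budget does not grow with depth.** A total of $O(N\epsilon^{-2}\min\{L,\epsilon^{-2}\})$ weighted edges suffices. They are chosen before the weights and features are known. Layers beyond depth $\Theta(\epsilon^{-2})$ use shortcut edges among shrinking sets of nodes, and their share of the budget decays polynomially.

(2) **This budget is optimal up to a constant factor.** The lower bound covers every scheme that averages with nonnegative weights, on any sequence of directed graphs.

(3) **The type of jumping connection decides whether deep layers are cheap.** With a residual connection around the aggregation, result (1) holds on every graph. With trainable jumps from the input, every layer can require $\Omega(N\epsilon^{-2})$ edges.

### 1.1 Related works

**Theory of GNN sparsification.** Li et al. (2022) and Sun et al. (2025) analyze the training of shallow sampled GCNs. Srinivasa et al. (2020) and Krishnagopal (2026) bound the effect of a spectral sparsifier on the representations. The latter bound has one error term per layer. For nonexpansive layers, such a summation gives $O(NL^3\epsilon^{-2})$ edges in total. Liao et al. (2025) prune progressively with depth, using thresholds that depend on the features. We know of no earlier total budget independent of depth, and no lower bound beyond that for one layer.

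**Linear sparsification.** A single graph can be sparsified to $O(N\epsilon^{-2})$ edges (Batson et al., 2012), which is optimal (Carlson et al., 2019). Powers of a random walk can also be sparsified (Cheng et al., 2015). Hence a linear GCN of any depth needs $O(N\epsilon^{-2})$ edges, and our results show that nonlinearity costs a further factor $\min\{L,\epsilon^{-2}\}$. Lemma A.3 charges errors to dissipated energy, in the spirit of Ahmadinejad et al. (2023).

**Smoothing and pooling.** Oono & Suzuki (2020) and Cai & Wang (2020) prove over-smoothing at rates set by the spectral gap. We use the monotonicity of Dirichlet energy from the latter work, but no gap. Kron reduction (Dörfler & Bullo, 2013) has been used for GNN pooling by Bianchi et al. (2022). Our error bound for it uses the local stopping rule of Lovász & Winkler (1995). Lemma B.3 resembles the doubling of variables of Kuznetsov (1976). The lower bound adapts the homology covers of Arzhantseva et al. (2012) and the proximal multiplier step of Rockafellar (1976).

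## 2 Deep GCNs with Layer-wise Sparsification: Main Components

### 2.1 GCN setup

Let $G$ be a simple undirected graph with node set $V$, $|V|=N$, and adjacency matrix $\tilde A$. Let $D$ be the degree matrix of $\tilde A+I$. Fix $\alpha\in(0,1]$ and put
$$M=(1-\alpha)I+\alpha D^{-1}(\tilde A+I),\qquad \pi_v=D_{vv}/\operatorname{tr}D .$$
The case $\alpha=1$ is the plain GCN, and $\alpha<1$ adds a residual jumping connection.

A signal $x$ assigns a Euclidean vector to each node, and $\|x\|^2=\sum_v\pi_v|x(v)|^2$. A *node map* is a 1-Lipschitz map between finite-dimensional Euclidean spaces, applied at every node. The network is
$$h_0=X,\qquad h_\ell=\phi_\ell(Mh_{\ell-1}),\qquad \ell=1,\dots,L, \tag{1}$$
where the $\phi_\ell$ are node maps. An example is $\phi_\ell(z)=\mathrm{ReLU}(W_\ell z+b_\ell)$ with $\|W_\ell\|_2\le1$.

We fix $\kappa\in(0,1]$ and assume $\lambda_{\min}(M)\ge-1+\kappa$. If $\alpha<1$, every graph satisfies this with $\kappa=\min\{1,2-2\alpha\}$. If $\alpha=1$, it excludes nearly bipartite parts. Constants $c,C$ and asymptotic notation depend only on $\alpha$ and $\kappa$.

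### 2.2 Layer-wise sparsifiers

A matrix is *stochastic* if it is nonnegative with unit row sums. Given stochastic $N\times N$ matrices $Q_1,\dots,Q_L$, the sparse network is
$$g_0=X,\qquad g_\ell=\phi_\ell(Q_\ell g_{\ell-1}).$$
Let $\operatorname{edges}(Q)$ be the number of nonzero off-diagonal entries of $Q$. These need not be edges of $G$.

**Definition 2.1.** The sequence $(Q_\ell)$ is an *$\epsilon$-sparsifier* if $\|g_L-h_L\|\le\epsilon\|X\|$ for all inputs $X$ and all node maps $\phi_1,\dots,\phi_L$.

If $\phi_\ell$ is instead $B_\ell$-Lipschitz, rescaling the hidden states gives
$$\|g_L-h_L\|\le\epsilon\,B_1\cdots B_L\,\|X\|. \tag{2}$$
For ReLU layers without biases, conjugation by $D^{1/2}$ gives the same guarantee for the symmetric normalization, in Frobenius norm.

## 3 Main Algorithm and Theoretical Results

### 3.1 Informal key findings

1. **There is a critical depth of order $\epsilon^{-2}$.** Before it, the worst-case cost grows linearly with depth. After it, the cost grows by at most a constant factor.
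2. **The sparse network has nearly the same risk at every choice of weights.** It can therefore be compared with the best unpruned network, whatever the training algorithm.
3. **Jumps from the input remove the critical depth.** They can make any layer act as the first one.

### 3.2 Sparsification strategy

Write $\Lambda=I-M$. For a nonempty set $S\subseteq V$ of *landmarks* in a connected graph, define the following objects.

- $u(v)$ is the expected time for the $M$-walk from $v$ to reach $S$, and $R=\max_vu(v)$.
- $H(v,a)$ is the probability that this walk first meets $S$ at $a$, and $\mu=\pi H$.
- $\bar M=I-H^*\Lambda H$, where $H^*$ is the adjoint of $H:L^2(\mu)\to L^2(\pi)$.
- $K$ consists of the rows indexed by $S$ of $Z=(I+\operatorname{diag}(R-u)\Lambda)^{-1}$.

The matrices $K$, $\bar M$ and $H$ are stochastic. They move a signal to the landmarks, aggregate it there, and move it back.

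We use two sparsification routines of accuracy $\gamma$: $\mathsf{Sp}(\cdot,\gamma)$ for reversible matrices (Lemma A.3) and $\mathsf{Rect}(\cdot,\gamma)$ for rectangular ones (Lemma A.4).

**Algorithm 1** (applied to each connected component).

1. Set $\eta=c\epsilon$ and $\gamma_i=\eta/(i+1)^2$ for $i\ge0$. For $i\ge1$, set $t_i=2^{i-1}\lceil\eta^{-2}\rceil$ and $s_i=\lceil\gamma_i^2t_i\rceil$.
2. If $L\le t_1$, use $\mathsf{Sp}(M,\gamma_0)$ in every layer and stop. Otherwise let $i_*$ be the largest $i$ with $t_i<L$, and reset $t_{i_*+1}=L$.
3. *Stage 0.* Use $\mathsf{Sp}(M,\gamma_0)$ in the layers $\ell<t_1$. Put $H_0=I$.
4. *Stage $i=1,\dots,i_*$.* Choose $S_i$ by Lemma B.1 with $k=2^{i/30}$, and form $H_i,K_i,\bar M_i$.
   - In layer $t_i$, use $\mathsf{Rect}(K_iH_{i-1},\gamma_{i-1})$.
   - In the layers $t_i+s_i,\ t_i+2s_i,\dots$ below $t_{i+1}$, use $\mathsf{Sp}(\bar M_i^{s_i},\gamma_i)$.
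5. In layer $L$, use $\mathsf{Rect}(H_{i_*},\eta)$.

All unspecified layers and rows are those of the identity matrix.

### 3.3 The optimal edge budget

**Theorem 3.1 (upper bound).** For every $G$ as in Section 2.1, every $L\ge1$ and every $\epsilon\in(0,1/2]$, Algorithm 1 returns an $\epsilon$-sparsifier with the following properties.

(a) $\sum_{\ell=1}^L\operatorname{edges}(Q_\ell)\le CN\epsilon^{-2}\min\{L,\epsilon^{-2}\}$.

(b) For $t\ge\epsilon^{-2}$, $\ \sum_{t<\ell<L}\operatorname{edges}(Q_\ell)\le CN\epsilon^{-4}(\epsilon^2t)^{-1/31}$.

(c) For each $\ell$ there is a stochastic matrix $U_\ell$, independent of $X$ and the node maps, such that $\|U_\ell g_\ell-h_\ell\|\le\epsilon\|X\|$.

Part (c) makes every hidden layer available to a jump into the output, as in the architecture of Sun et al. (2025). The cost of such read-outs is not counted in (a).

**Theorem 3.2 (lower bound).** There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1]$, and let $\epsilon$ be small enough that $d=\lfloor c_0\alpha^3\epsilon^{-2}\rfloor\ge12$. Then there is a connected $d$-regular graph with $\lambda_{\min}(M)\ge-0.95$ on which every $\epsilon$-sparsifier, of any depth $L$, satisfies
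$$\sum_{\ell=1}^{t}\operatorname{edges}(Q_\ell)\ge\frac{tNd}{5}\qquad\text{for all integers }1\le t\le\min\{L,d/6\}.$$

For fixed $\alpha$ and $\kappa\le1/20$, the worst-case budget per node is therefore $\Theta(\epsilon^{-2}\min\{L,\epsilon^{-2}\})$.

Next consider jumps from the input, as in Chen et al. (2020), but with trainable coefficients $\omega_\ell\in[0,1]$:
$$h_\ell=\phi_\ell\big((1-\omega_\ell)Mh_{\ell-1}+\omega_\ell X\big). \tag{3}$$
A sparsifier again replaces $M$ by $Q_\ell$, and it must now be accurate for all $(\omega_\ell)$ as well.

**Corollary 3.3 (jumps from the input).** For the networks (3), $O(N\epsilon^{-2})$ edges per layer suffice. On the graph of Theorem 3.2, every layer needs $\Omega(N\epsilon^{-2})$ edges.

For learning, let $(X,Y)$ be random features and labels with $\mathbb E\|X\|^2\le1$. Consider any class of networks (1) with $B_1\cdots B_L\le B$. Put $\mathcal R=(\mathbb E\|h_L-Y\|^2)^{1/2}$, and define $\tilde{\mathcal R}$ in the same way from $g_L$. Let $\mathrm{OPT}=\inf\mathcal R$ over the class.

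**Corollary 3.4 (risk transfer).** Suppose that training with an $\epsilon$-sparsifier returns weights with $\tilde{\mathcal R}\le\inf\tilde{\mathcal R}+\zeta$. Then these weights satisfy $\tilde{\mathcal R}\le\mathrm{OPT}+\zeta+B\epsilon$ and $\mathcal R\le\mathrm{OPT}+\zeta+2B\epsilon$.

This holds because (2) gives $|\mathcal R-\tilde{\mathcal R}|\le B\epsilon$ throughout the class.

### 3.4 Proof overview

After $t$ layers, the Dirichlet energy of the features is $O(1/t)$ on every graph. We then make three replacements, each with an error independent of the number of later layers.

| Replacement | Squared error |
|---|---|
| Keep only landmarks with hitting time $R$ | $O((1+R)^4/t)$ |
| Merge $s$ aggregations into one | $O(s/t)$ |
| Sparsify with accuracy $\gamma$ | $O(\gamma^2)$ |

Each doubling of the depth thus needs about $\epsilon^{-2}$ aggregations, with about $\epsilon^{-2}$ edges per landmark. The number of landmarks decays geometrically, so the total is $O(N\epsilon^{-4})$. The exact rate $1/t$ in the first row matters: it lets the node set start shrinking at depth $\epsilon^{-2}$, which avoids a logarithmic loss.

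For the lower bound, we build a network that checks its own features. An extra coordinate accumulates their $\ell_1$ distance from the set of correct features. It stays zero in the dense network, so it must stay $O(\epsilon)$ in the sparse one. On a suitable graph, no average of at most $d/2$ correct features passes this check.

## 4 Conclusion and Future Work

The worst-case edge budget of a GCN grows linearly up to depth $\epsilon^{-2}$ and then saturates. This supports pruning deep layers more heavily, identifies the depth at which that becomes safe in the worst case, and shows that trainable input jumps can prevent it.

The guarantee is relative to the product of the Lipschitz constants, and it does not assert that SGD finds good weights. Our constants are large, and the lower-bound graph has exponentially many nodes in $\epsilon^{-4}$. It remains open to find the budget for graphs of size polynomial in $1/\epsilon$, for signed aggregation weights, and for deep sparsifiers restricted to the edges of $G$.

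## Appendix A Preliminaries

A *chain* is a stochastic matrix $M$ that is self-adjoint in $L^2(\pi)$ for a positive probability vector $\pi$ and satisfies $M\succeq-(1-\kappa)I$. Powers of chains are chains. Put $\Lambda=I-M$ and
$$\mathcal E(x)=\langle x,\Lambda x\rangle=\tfrac12\sum_{v,v'}\pi_vM(v,v')|x(v)-x(v')|^2,$$
$$[x]^2=\min_{b\text{ constant}}\|x-b\|^2=\tfrac12\sum_{v,v'}\pi_v\pi_{v'}|x(v)-x(v')|^2.$$
We often use $I-M^2\succeq\kappa\Lambda$ and $\|\Lambda x\|^2\le2\mathcal E(x)$. By Jensen's inequality, a stochastic matrix $T$ with $\nu T=\mu$ is a contraction from $L^2(\mu)$ to $L^2(\nu)$.

A *word* $\mathsf W$ is a finite sequence of node maps and aggregation *slots*. We write $\mathsf W_M(x)$ for its output on $x$ when every slot applies $M$. The map $\mathsf W_M$ is nonexpansive.

**Lemma A.1 (smoothing).** Along the computation of $\mathsf W_M(x)$, neither $[\cdot]$ nor $\mathcal E$ increases. If $z_1,z_2,\dots$ are the signals entering the slots, then
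$$\sum_j\mathcal E(z_j)\le[x]^2/\kappa,\qquad \sum_j\|\Lambda z_j\|^2\le\mathcal E(x)/\kappa.$$
In particular, $\mathcal E(h_{t-1})\le\|X\|^2/(\kappa t)$ in (1).

*Proof.* Node maps increase neither quantity, by the pairwise formulas above. At a slot,
$$[z]^2-[Mz]^2=\langle z,(I-M^2)z\rangle\ge\kappa\mathcal E(z),$$
$$\mathcal E(z)-\mathcal E(Mz)=\langle z,\Lambda(I-M^2)z\rangle\ge\kappa\|\Lambda z\|^2.$$
Sum these inequalities. The last claim follows from monotonicity. ∎

**Lemma A.2 (absorption).** Let $Q$ be a chain. If $|\langle y,\xi\rangle|\le b\langle y,(I-Q)y\rangle^{1/2}$ for all $y$, then $\|Qe+\xi\|^2\le\|e\|^2+b^2/\kappa$ for all $e$.

*Proof.* Take $y=Qe+\xi$. By Cauchy–Schwarz,
$$\|y\|^2=\langle Qy,e\rangle+\langle y,\xi\rangle\le\big(\|Qy\|^2+\kappa\langle y,(I-Q)y\rangle\big)^{1/2}\big(\|e\|^2+b^2/\kappa\big)^{1/2}.$$
The first factor is at most $\|y\|$. ∎

We use the following theorem of Batson et al. (2012). For $\gamma\in(0,1/2]$, every weighted graph on $n$ nodes with Laplacian $\mathcal L$ has a reweighted subgraph with $O(n\gamma^{-2})$ edges whose Laplacian satisfies $(1-\gamma)\mathcal L\preceq\tilde{\mathcal L}\preceq\mathcal L$.

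**Lemma A.3.** Let $M$ be a chain on $n$ nodes and $\gamma\in(0,1/2]$. There is a chain $\tilde M=\mathsf{Sp}(M,\gamma)$, with the same $\pi$ and $O(n\gamma^{-2})$ edges, such that for all $g,h$,
$$\|\tilde Mg-Mh\|^2+\frac{2\gamma^2}{\kappa^2}[Mh]^2\le\|g-h\|^2+\frac{2\gamma^2}{\kappa^2}[h]^2. \tag{4}$$
Consequently, $\|\mathsf W_{\tilde M}(x)-\mathsf W_M(x)\|\le\sqrt2\gamma[x]/\kappa$ for every word.

*Proof.* Sparsify the graph with weights $\pi_vM(v,v')$. This gives $(1-\gamma)\Lambda\preceq\tilde\Lambda\preceq\Lambda$. The matrix $\tilde M=I-\tilde\Lambda$ satisfies $\tilde M\succeq M$, so its diagonal is nonnegative and it is a chain.

Write $\tilde Mg-Mh=\tilde M(g-h)+(\Lambda-\tilde\Lambda)h$. Since $0\preceq\Lambda-\tilde\Lambda\preceq\gamma\Lambda\preceq2\gamma\tilde\Lambda$, Lemma A.2 applies with $b^2=2\gamma^2\mathcal E(h)$. Now use $\kappa\mathcal E(h)\le[h]^2-[Mh]^2$ to get (4). Node maps do not increase the right side of (4), so the last claim follows by induction. ∎

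**Lemma A.4.** Let $T$ be an $n'\times n$ stochastic matrix with $\nu T=\mu$, where $\nu,\mu$ are positive probability vectors, and let $\gamma\in(0,1/2]$. There is a stochastic $\tilde T=\mathsf{Rect}(T,\gamma)$ with $O((n+n')\gamma^{-2})$ nonzero entries such that $\|(\tilde T-T)x\|_\nu\le4\gamma[x]_\mu$ for all $x$.

*Proof.* Sparsify the bipartite graph with weight matrix $W=\operatorname{diag}(\nu)T$, obtaining $\tilde W$. Its row sums lie in $[(1-\gamma)\nu_a,\nu_a]$.

Apply Cauchy–Schwarz for $\mathcal L-\tilde{\mathcal L}$ to vectors supported on opposite sides. This shows that $T'=\operatorname{diag}(\nu)^{-1}\tilde W$ satisfies $\|T'-T\|\le\gamma$. Normalizing the rows of $T'$ changes it by at most $\frac{\gamma}{1-\gamma}(1+\gamma)\le3\gamma$ in norm. Call the result $\tilde T$. The claim follows because $\tilde T-T$ annihilates constants. ∎

## Appendix B Theorem 3.1 Proof Details

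Squared errors and edge counts add over components, so we assume that $G$ is connected and $N\ge2$.

### B.1 Landmarks

Barnes & Feige (1996) proved that simple random walk on a connected graph with at least $q$ nodes visits $q$ distinct nodes in expected time $O(q^3)$. At each step the $M$-walk moves to a uniform neighbor with probability at least $\alpha/2$, and otherwise stays put. So the same bound holds for it. Fix a node $v_0$.

**Lemma B.1.** Let $k\ge1$ and $q=\lceil16k^2\rceil$. There is a nonempty set $S$ with $R\le Ck^7$ such that $S=\{v_0\}$ if $N\le q$, and $|S|\le N/k$ otherwise.

*Proof.* If $N\le q$, the walk visits every node in expected time $O(q^3)$.

Otherwise choose $T=O(kq^3)$ so that, from any start, the walk visits fewer than $q$ nodes in $T$ steps with probability at most $1/(8k)$. Mark each node independently with probability $1/(2k)$. Averaged over the marks, the walk from $v$ avoids them for $T$ steps with probability at most $1/(8k)+e^{-8k}\le1/(4k)$.

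Let $S$ contain the marked nodes and all nodes whose avoidance probability, given the marks, exceeds $1/2$. Markov's inequality gives $\mathbb E|S|\le N/k$. Fix an outcome with $|S|\le N/k$. Every walk reaches $S$ within $T$ steps with probability at least $1/2$, so $R\le2T$. ∎

### B.2 Coupling with the landmark network

**Lemma B.2.** For every nonempty $S$, the matrix $\bar M$ is a chain for $\mu$, and $K$ is stochastic with $\mu K=\pi$. Let $\bar{\mathcal E}$ be the energy of $\bar M$. Then for every signal $x$ and word $\mathsf W$,
$$\|Kx-x|_S\|_\mu\le R\|\Lambda x\|,\qquad \bar{\mathcal E}(x|_S)\le\mathcal E(x), \tag{5}$$
$$\|H\,\mathsf W_{\bar M}(Kx)-\mathsf W_M(x)\|\le3\kappa^{-1}(1+R)^2\,\mathcal E(x)^{1/2}. \tag{6}$$

*Proof.* **Step 1: the reduced chain.** Put $\bar\Lambda=H^*\Lambda H$. We have $(Hg)|_S=g$, and $\Lambda Hg=0$ off $S$. Hence $x-H(x|_S)$ is $\mathcal E$-orthogonal to the range of $H$. This gives the second part of (5) and the identity
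$$\bar\Lambda(x|_S)=H^*\Lambda x. \tag{7}$$

Let $m=1-\Lambda u$. It vanishes off $S$, and on $S$ it equals $1+Mu\in[1,1+R]$. Since $\langle u,\Lambda Hg\rangle=0$ for scalar $g$, we have $\langle m,Hg\rangle=\langle1,Hg\rangle$. Thus $\mu_a=\pi_am(a)$ for $a\in S$.

It follows that
$$(\bar\Lambda g)(a)=\frac{g(a)-(MHg)(a)}{m(a)},$$
so $\bar M$ is stochastic. Since $H$ is a contraction, $\bar\Lambda\preceq(2-\kappa)I$, and $\bar M$ is a chain.

**Step 2: the matrix $K$.** Put $w=R-u\in[0,R]$, so that $m=1+\Lambda w$. Identify $w$ with a diagonal matrix, and let $J=(I+R\Lambda)^{-1}$, which is stochastic and self-adjoint. The expansion
$$Z=\sum_{j\ge0}\Big(\frac{w}{1+w}M\Big)^j\frac1{1+w}$$
shows that $0\le Z\le(1+R)J$ entrywise. Also $Z1=1$.

If $z=Zf$ is scalar, then $\langle1,f\rangle=\langle1,z+w\Lambda z\rangle=\langle m,z\rangle$. This says that $\mu K=\pi$. The identity $Z(I+w\Lambda)=I$ gives
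$$Kx=x|_S-K(w\Lambda x), \tag{8}$$
which proves the first part of (5). Finally, $\mu\le(1+R)\pi$ and the reversibility of $J$ give
$$K^*K\le(1+R)^3J^2\quad\text{entrywise}. \tag{9}$$

**Step 3: node maps.** Run the word from $h=x$ with $M$, and from $g=Kx$ with $\bar M$. Define
$$\Phi=\|Kh-g\|_\mu^2+(1+R)^3\langle h,(I-J^2)h\rangle .$$
Expanding the squares shows that
$$\Phi=\sum_{a,v}\mu_aK(a,v)|h(v)-g(a)|^2+\tfrac12\sum_{v,v'}\pi_v\big((1+R)^3J^2-K^*K\big)(v,v')\,|h(v)-h(v')|^2 .$$
All coefficients are nonnegative by (9). So node maps do not increase $\Phi$.

**Step 4: slots.** The term $\langle h,(I-J^2)h\rangle$ does not increase at a slot, because $I-J^2\succeq0$ commutes with $M$. Put $f=\Lambda h$. By (7) and (8),
$$KMh-\bar Mg=\bar M(Kh-g)+\xi,\qquad \xi=(H^*-K)f-\bar\Lambda K(wf).$$
Let $e$ be any signal on $S$, and set $y=He$ and $z=Zf$. Then $\mathcal E(y)=\bar{\mathcal E}(e)$ and $\|z\|\le(1+R)\|f\|$. Using $f=z+w\Lambda z$ and reversibility,
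$$\begin{aligned}
\langle e,(H^*-K)f\rangle_\mu&=\langle y,f-mz\rangle=\langle y,(Mw)z-wMz\rangle\\
&=\sum_{v,v'}\pi_vM(v,v')\,w(v')\,\langle y(v)-y(v'),z(v)\rangle .
\end{aligned}$$
Its absolute value is at most $\sqrt2R(1+R)\bar{\mathcal E}(e)^{1/2}\|f\|$. Also,
$$|\langle e,\bar\Lambda K(wf)\rangle_\mu|\le\sqrt2R\,\bar{\mathcal E}(e)^{1/2}\|f\|.$$
By Lemma A.2, the slot increases $\Phi$ by at most $2(1+R)^4\|\Lambda h\|^2/\kappa$.

Initially $\Phi\le2R(1+R)^3\mathcal E(x)$, because $I-J^2\preceq2R\Lambda$. Summing over the slots with Lemma A.1 gives, at all times,
$$\|Kh-g\|_\mu^2\le4\kappa^{-2}(1+R)^4\mathcal E(x). \tag{10}$$

**Step 5: read-out.** The signal $h-H(h|_S)$ is the Green operator of the walk killed on $S$, applied to $\Lambda h$. That operator is self-adjoint and entrywise nonnegative, with row sums $u\le R$. So its norm is at most $R$. With (5), this gives
$$\|h-HKh\|\le2R\|\Lambda h\|\le2R\sqrt{2\mathcal E(x)}.$$
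Together with (10), this proves (6). ∎

### B.3 Merging aggregations

Let $\mathsf W^{(s)}$ be the word obtained from $\mathsf W$ by deleting all slots except those numbered $s,2s,\dots$.

**Lemma B.3.** For every chain $M$ and integer $s\ge1$,
$$\|\mathsf W_M(x)-\mathsf W^{(s)}_{M^s}(x)\|\le3\sqrt{s\,\mathcal E(x)}.$$

*Proof.* Let $h$ and $g$ be the two running signals. Let $r\in[0,s]$ be the number of aggregations by which $g$ lags. Put $\mathcal D(z)=\langle z,(I-M^2)z\rangle$, which increases neither under node maps nor under $M$. Define
$$F=\|h\|^2+\|g\|^2-2\langle h,M^rg\rangle=\sum_{v,v'}\pi_vM^r(v,v')|h(v)-g(v')|^2 .$$
There are three kinds of step.

- A node map does not increase $F$.
- Replacing $(h,r)$ by $(Mh,r+1)$ changes $F$ by $-\mathcal D(h)+2\langle h,(I-M^2)M^rg\rangle\le\mathcal D(g)$.
- Replacing $(g,s)$ by $(M^sg,0)$ changes $F$ by $-\sum_{j<s}\mathcal D(M^jg)\le-s\mathcal D(M^sg)$.

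Let $\mathcal D_j$ be the value of $\mathcal D(g)$ just after its $j$th aggregation, with $\mathcal D_0=\mathcal D(x)$. The next block of $s$ slots adds at most $s\mathcal D_j$ to $F$ and then subtracts at least $s\mathcal D_{j+1}$. Hence $F\le s\mathcal D_0\le2s\mathcal E(x)$ throughout.

Finally, $\|h-M^rg\|^2\le F$ and $\|g-M^rg\|^2\le2r\mathcal E(g)\le2s\mathcal E(x)$. The triangle inequality finishes the proof. ∎

### B.4 Proof of Theorem 3.1

Assume $\|X\|=1$. If $L\le t_1$, the theorem follows from Lemma A.3. So let $L>t_1$.

**One stage.** Put $x_i=Mh_{t_i-1}$. By Lemma A.1, $[x_i]\le1$ and $\mathcal E(x_i)\le1/(\kappa t_i)$.

For $1\le i\le i_*$, let $\mathsf W$ be the word that takes $x_i$ to $h_{t_{i+1}-1}$. The sparse network applies $\mathsf W^{(s_i)}$ with the matrix $\mathsf{Sp}(\bar M_i^{s_i},\gamma_i)$. Let $\hat g_i$ be the output of this sparse computation on the ideal input $K_ix_i$.

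Apply (6), then Lemma B.3 to $\bar M_i$, and then Lemma A.3 to $\bar M_i^{s_i}$. We use Lemma B.3 at the input $x_i|_{S_i}$, whose energy is at most $\mathcal E(x_i)$ by (5). By nonexpansiveness, changing that input to $K_ix_i$ costs at most $2R_i\|\Lambda x_i\|$. Therefore
$$\|H_i\hat g_i-h_{t_{i+1}-1}\|\le C\,\frac{(1+R_i)^2+\sqrt{s_i}}{\sqrt{t_i}}+C\gamma_i\le C'\gamma_i. \tag{11}$$
The last step uses $R_i\le C2^{7i/30}$, which gives $(1+R_i)^2/\sqrt{t_i}\le C\eta2^{-i/30}$.

For $i=0$, the bound $C'\gamma_0$ holds with $\hat g_0=g_{t_1-1}$, by Lemma A.3. For every stage we also have $[\hat g_i]\le1$ and
$$\|x_{i+1}-h_{t_{i+1}-1}\|=\|\Lambda h_{t_{i+1}-1}\|\le C\gamma_i.$$

**Joining the stages.** Put $S_{i_*+1}=V$ and $K_{i_*+1}=I$. Let $e_i$ be the distance in $L^2(\mu_i)$ between $K_ix_i$ and the actual input to $\phi_{t_i}$ on $S_i$, and let $e_0=0$.

Each sparse stage is nonexpansive, so its actual output is within $e_i$ of $\hat g_i$. The matrix $K_{i+1}H_i$ satisfies $\mu_{i+1}K_{i+1}H_i=\mu_i$, so Lemma A.4 applies to it. With (11), we get
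$$e_{i+1}\le(1+4\gamma_i)e_i+C\gamma_i,$$
where $\gamma_i$ is replaced by $\eta$ in the final step. Since $\sum_i\gamma_i\le2\eta$, every $e_i$ is $O(\eta)$. For small enough $c$, we conclude that $\|g_L-h_L\|\le e_{i_*+1}\le\epsilon$.

The bound (11) also holds for every prefix of a stage. This proves (c), with $U_\ell=H_i$ in stage $i$ and $U_L=I$.

**Counting edges.** Stage 0 uses $O(N\epsilon^{-4})$ edges. Stage $i\ge1$ has one transition layer and at most $t_i/s_i\le\gamma_i^{-2}$ aggregating layers. If $S_{i-1}=S_i=\{v_0\}$, it uses no edges. Otherwise both sets have size $O(N2^{-i/30})$, and the stage uses
$$O\big(N2^{-i/30}(i+1)^8\epsilon^{-4}\big)$$
edges. Layer $L$ uses $O(N\epsilon^{-2})$ edges. Summing over all $i$ proves (a). Summing over the stages with $t_{i+1}>t$ proves (b). ∎

## Appendix C Theorem 3.2 Proof Details

Fix an $\epsilon$-sparsifier of the graph defined below, and an integer $t\le\min\{L,d/6\}$. Put
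$$\rho=\frac1{6t},\qquad \beta=\frac{\alpha}{d+1},\qquad \theta=\frac{\alpha}{640d},\qquad \delta=\frac{\alpha}{3000},\qquad y_*=\frac{3\epsilon}{\delta}.$$
Then $\rho d\ge1$, $\beta\le\rho$ and $\alpha/2\le\beta d\le1$.

### C.1 The graph and the features

Let $\mathcal B$ be the edge set of the complete graph on $\{0,\dots,d\}$, oriented arbitrarily. Consider pairs $(p,\sigma)$ with $p\in\{0,\dots,d\}$ and $\sigma\in\mathbb Z_3^{\mathcal B}$. A move from $p$ to $q\ne p$ adds $+1$ or $-1$ to $\sigma_{pq}$, according to the orientation. Let $G$ be the component of $(0,0)$ under these moves. It is $d$-regular, $\pi$ is uniform, and $M$ gives weight $\beta$ to each neighbor.

Going around a triangle three times traces a 9-cycle in $G$. Each edge of $G$ lies in exactly $d-1$ of these cycles. Summing the spectral bound for a 9-cycle gives $\tilde A\succeq-d\cos(\pi/9)I$, where $\pi$ here is the usual constant. So $\lambda_{\min}(M)\ge-0.95$.

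At every node, $\sigma$ is a unit flow modulo 3 from $0$ to $p$, so $\sigma$ determines $p$. For distinct nodes $(p,\sigma)$ and $(p',\sigma')$, let $\Delta\ne\emptyset$ be the set of edges on which $\sigma$ and $\sigma'$ differ.

**Flow property.** If $\Delta$ has $j\ge2$ edges at $p$, then it has at least $j/4$ edges not at $p$.

Indeed, $\sigma'-\sigma$ is conserved outside $\{p,p'\}$. So at least $j-1$ of the other endpoints of these $j$ edges meet a second edge of $\Delta$. This gives at least $(j-1)/2\ge j/4$ edges not at $p$.

Let $B\subseteq\mathcal B$ contain each edge independently with probability $\rho$. Feature vectors are indexed by pairs $(B,a)$, where $a\in\mathbb Z_3^B$ is called a *pattern*. We use
$$\langle x,x'\rangle=\mathbb E_B\sum_ax(B,a)x'(B,a),\qquad |x|_1=\mathbb E_B\sum_a|x(B,a)|.$$
Write $|x|_2$ for the Euclidean norm and $|x|_\infty$ for the largest absolute entry. Let $\mathcal C$ be the convex set of those $x$ for which every $x(B,\cdot)$ is a probability vector.

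For $v=(p,\sigma)$, define $\chi_v(B,a)=\mathbf 1[\sigma|_B=a]$ and $\psi_v=(M\chi)_v$. Both lie in $\mathcal C$. Let $n_B$ be the number of edges of $B$ at $p$. Then $\psi_v(B,\cdot)$ puts mass $1-\beta n_B$ on the pattern of $v$. It puts mass $\beta$ on each of the $n_B$ distinct patterns of the neighbors reached across these edges.

**Lemma C.1.** For distinct nodes $v,v'$,
$$|\chi_v-\chi_{v'}|_1=|\chi_v-\chi_{v'}|_2^2\ge2\rho,$$
$$|\psi_v-\psi_{v'}|_2\ge(1-3\rho)|\chi_v-\chi_{v'}|_2,\qquad |\psi_v-\psi_{v'}|_1\le12|\psi_v-\psi_{v'}|_2^2 .$$

*Proof.* The first two quantities both equal $2\Pr[B\cap\Delta\ne\emptyset]$.

Conditioning on the first element of $\Delta$ that lies in $B$ shows that $\mathbb E[n_B\mid B\cap\Delta\ne\emptyset]\le1+\rho d$. On this event, $\psi_v-\psi_{v'}$ is at least $1-\beta n_B-\beta$ at the pattern of $v$, and symmetrically for $v'$. Hence
$$\langle\psi_v-\psi_{v'},\chi_v-\chi_{v'}\rangle\ge\big(1-\beta(2+\rho d)\big)|\chi_v-\chi_{v'}|_2^2 .$$
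Since $\beta(2+\rho d)\le3\rho$, Cauchy–Schwarz gives the second claim.

Finally, $|\psi_v-\chi_v|_1=2\beta\rho d\le2\rho$, so $|\psi_v-\psi_{v'}|_1\le3|\chi_v-\chi_{v'}|_2^2$. The third claim follows from $1-3\rho\ge1/2$. ∎

### C.2 A detector for $\ell_1$ errors

**Lemma C.2.** Let $\mathcal T\subset\mathcal C$ be finite, with $|\tau-\tau'|_1\le12|\tau-\tau'|_2^2$ for all $\tau,\tau'\in\mathcal T$. There is a $(1-2\theta)^{-1}$-Lipschitz map $(x,y)\mapsto(x^+,y^+)\in\mathcal C\times[0,y_*]$ that fixes $(\tau,0)$ for every $\tau\in\mathcal T$. For $(x,y)\in\mathcal C\times[0,y_*]$, it satisfies
$$|x^+-x|_\infty\le8\theta,\qquad y^+\ge\min\Big\{y_*,\ y+\frac{\theta}{24y_*}\operatorname{dist}_1(x^+,\mathcal T)\Big\}.$$

*Proof.* Define
$$f(x)=\max_{b}\big(\operatorname{dist}_2(b,\mathcal T)^2-|x-b|_2^2\big),$$
where $b$ ranges over vectors with entries in $[-1,2]$. Then $f=0$ on $\mathcal T$. The function $f+|\cdot|_2^2$ is convex, and its subgradients have the form $2\bar b$ with $\bar b$ in the same box.

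Let $x\in\mathcal C$, and let $\tau$ be a point of $\mathcal T$ nearest to $x$ in $|\cdot|_2$. Taking $b=x$ gives $f(x)\ge|x-\tau|_2^2$.

Next take $b=\tau+\frac1{24}\operatorname{sign}(x-\tau)$. For every $\tau'\in\mathcal T$,
$$|b-\tau'|_2^2-|b-\tau|_2^2\ge|\tau-\tau'|_2^2-\tfrac1{12}|\tau-\tau'|_1\ge0 .$$
So $\tau$ is nearest to $b$, and $f(x)\ge\frac1{12}|x-\tau|_1-|x-\tau|_2^2$. Averaging the two bounds gives
$$f(x)\ge\tfrac1{24}\operatorname{dist}_1(x,\mathcal T). \tag{12}$$

Let $(x^+,y^+)$ be the saddle point of
$$\min_{x'\in\mathcal C}\ \max_{y'\in[0,y_*]}\ \frac{\theta y'}{y_*}f(x')+\tfrac12|x'-x|_2^2-\tfrac12(y'-y)^2 .$$
The objective is $(1-2\theta)$-strongly convex in $x'$ and $1$-strongly concave in $y'$. So the saddle point exists and is unique. Strong monotonicity of the optimality conditions makes it a $(1-2\theta)^{-1}$-Lipschitz function of $(x,y)$. For the input $(\tau,0)$, the saddle point is $(\tau,0)$.

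For $y\in[0,y_*]$, optimality in $y'$ gives $y^+=\min\{y_*,y+\theta f(x^+)/y_*\}$. With (12), this proves the bound on $y^+$.

Optimality in $x'$ gives $x^+=\operatorname{Proj}_{\mathcal C}(x-\xi)$, where $\xi=2\theta(y^+/y_*)(\bar b-x^+)$ satisfies $|\xi|_\infty\le4\theta$. Projection onto a simplex subtracts a common threshold and takes positive parts. Since $x\in\mathcal C$, the threshold in each block lies in $[-4\theta,4\theta]$. Hence $|x^+-x|_\infty\le8\theta$. ∎

### C.3 The test network

By Lemma C.1 and Kirszbraun's extension theorem, $\psi_v\mapsto\chi_v$ extends to a $(1-3\rho)^{-1}$-Lipschitz map. Composing with a projection, we may assume that it takes values in $\mathcal C$. Let $\phi$ apply, in order:

1. the detector for $\{\psi_v\}$;
2. this extension, acting on $x$ only;
3. the detector for $\{\chi_v\}$.

Take $X(v)=(\chi_v,0)$, so that $\|X\|=1$. Use $\phi$ in the first $t$ layers and the identity afterwards. The product of the Lipschitz constants is at most $(1-4\theta t-3\rho t)^{-1}\le3$. By (2), the final error is at most $3\epsilon$.

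The dense network has $h_\ell(v)=(\chi_v,0)$ for $\ell\le t$, and its last coordinate is always zero. Write the sparse states as $g_\ell(v)=(x_\ell(v),y_\ell(v))\in\mathcal C\times[0,y_*]$. Define probability vectors by $\nu_L=\pi$ and $\nu_{\ell-1}=\nu_\ell Q_\ell$.

**Lemma C.3.** For $1\le\ell\le t$ and $U\subseteq V$, we have $\nu_\ell(U)\le|U|/N+1/4$.

*Proof.* Assume $U\ne\emptyset$, and let $r=\sqrt{\rho/2}$. Follow the map of layer $\ell$ by the 1-Lipschitz scalar map $\min\{r,\operatorname{dist}(\cdot,g_\ell(U))\}$, and use the identity in all later layers.

The points $h_\ell(v)$ are $2r$-separated, so at most $|U|$ of them receive a value below $r$. The mean of the dense output is therefore at least $r(1-|U|/N)$. The mean of the sparse output is at most $r(1-\nu_\ell(U))$. The two means differ by at most $3\epsilon$. Finally, $3\epsilon/r\le3\epsilon\sqrt{2d}\le1/4$ for small $c_0$. ∎

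Return to the unmodified test network. Call $v$ *saturated* at layer $\ell$ if $y_\ell(v)=y_*$, and *low* if $y_\ell(v)\le y_*/2$. Define three error measures.

- $a_\ell(v)$ is the $\ell_1$ distance from the feature output of the first detector to $\{\psi_w\}$.
- $b_\ell(v)$ is the $\ell_1$ distance from $x_\ell(v)$ to $\{\chi_w\}$.
- $s_\ell(v)$ is the total weight that row $v$ of $Q_\ell$ gives to nodes saturated at layer $\ell-1$.

We redefine $a_\ell(v)=b_\ell(v)=0$ if $v$ is saturated, and $s_\ell(v)=0$ if $v$ is not low. Note that $b_0=0$.

**Lemma C.4.** For $\ell\le t$, we have $\nu_\ell(\text{not low})\le2\delta$. Moreover,
$$\sum_{\ell=1}^t\mathbb E_{\nu_\ell}(a_\ell+b_\ell)\le\delta,\qquad \sum_{\ell=1}^t\mathbb E_{\nu_\ell}s_\ell\le8\delta .$$

*Proof.* Aggregation preserves the mean of $y$ with respect to the measures $\nu_\ell$, and the detectors never decrease $y$. Hence
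$$\mathbb E_{\nu_\ell}y_\ell\le\mathbb E_\pi y_L\le3\epsilon=\delta y_*.$$
Markov's inequality gives the first claim.

At an unsaturated node, the detectors raise $y$ by at least $\theta(a_\ell+b_\ell)/(24y_*)$. The first sum is thus at most $72\epsilon y_*/\theta=216\epsilon^2/(\delta\theta)$. This is at most $\delta$ when $c_0$ is small.

For the last claim, consider $\varphi(y)=y(2y_*-y)$, which is increasing on $[0,y_*]$. Aggregation raises its mean by $\mathbb E_{v\sim\nu_\ell}\operatorname{Var}_{Q_\ell(v,\cdot)}(y_{\ell-1})$. These increments therefore sum to at most $\mathbb E_{\nu_t}\varphi(y_t)\le2\delta y_*^2$. At a low node the aggregated value of $y$ is at most $y_*/2$, so the variance is at least $s_\ell(v)y_*^2/4$. ∎

### C.4 Sparse rows are detected

**Lemma C.5.** Suppose that $v$ is low at layer $\ell\le t$ and that row $v$ of $Q_\ell$ has at most $d/2$ nonzero entries. Then
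$$5a_\ell(v)+5(Q_\ell b_{\ell-1})(v)+s_\ell(v)\ge\alpha\rho/8 .$$

*Proof.* Let $x=(Q_\ell x_{\ell-1})(v)$, and let $x^+$ be the feature output of the first detector. Choose a node $w=(p,\sigma)$ with $|x^+-\psi_w|_1=a_\ell(v)$. For each $u$ in the support of the row that is unsaturated at layer $\ell-1$, choose $w_u$ with $|x_{\ell-1}(u)-\chi_{w_u}|_1=b_{\ell-1}(u)$.

Call an edge $e\in\mathcal B$ at $p$ *covered* if, for some such $u$, it is the only edge at $p$ on which $w_u$ and $w$ differ. At least $d/2$ edges at $p$ are uncovered. Define a test vector $z$ by:

- $z(B,a)=5$ if $a$ is the pattern of the neighbor of $w$ across an uncovered edge $e\in B$;
- $z(B,a)=4$ at all other points of the support of $\psi_w$;
- $z(B,a)=0$ elsewhere.

Then $|z|_1\le5(1+\rho d)\le10\rho d$ and $\langle z,\psi_w\rangle\ge4+\beta\rho d/2\ge4+\alpha\rho/4$. Since $|x^+-x|_\infty\le8\theta$,
$$\langle z,x\rangle\ge4+\frac{\alpha\rho}4-5a_\ell(v)-80\theta\rho d=4+\frac{\alpha\rho}8-5a_\ell(v). \tag{13}$$

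We claim that $\langle z,\chi_{w_u}\rangle\le4$. This inner product is the expected value of $z$ at the pattern of $w_u$. Let $\Delta$ be the set of edges on which $w_u$ and $w$ differ, and suppose that $j$ of them are at $p$. The value 5 requires $B\cap\Delta$ to be a single uncovered edge at $p$. This is impossible if $j\le1$.

Suppose $j\ge2$. The events $B\cap\Delta=\{e\}$, for $e\in\Delta$, are disjoint and have a common probability $q$. The value 5 has probability at most $jq$. The value is 0 whenever the single edge is not at $p$, which has probability at least $jq/4$ by the flow property. So the expectation is at most $4+jq-4\cdot jq/4=4$, proving the claim.

Every point of $\mathcal C$ has inner product at most 5 with $z$. Averaging over the row therefore gives
$$\langle z,x\rangle\le4+5(Q_\ell b_{\ell-1})(v)+s_\ell(v).$$
Comparing with (13) proves the lemma. ∎

### C.5 Proof of Theorem 3.2

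Let $U_\ell$ be the set of rows of $Q_\ell$ with more than $d/2$ nonzero entries. Integrate Lemma C.5 against $\nu_\ell$ and sum over $\ell$. By $\nu_\ell Q_\ell=\nu_{\ell-1}$ and Lemma C.4,
$$\frac{\alpha\rho}8\sum_{\ell=1}^t\nu_\ell(\text{low and outside }U_\ell)\le13\delta .$$
Since $\rho=1/(6t)$,
$$\frac1t\sum_{\ell=1}^t\nu_\ell(V\setminus U_\ell)\le2\delta+\frac{624\delta}{\alpha}\le\frac14 .$$
Lemma C.3 now gives $\sum_{\ell\le t}|U_\ell|\ge tN/2$. Each of these rows has more than $d/2-1\ge2d/5$ nonzero off-diagonal entries. So the first $t$ layers contain at least $tNd/5$ edges. ∎

### C.6 Proof of Corollary 3.3

For the upper bound, use $\mathsf{Sp}(M,\gamma)$ with $\gamma=\kappa\epsilon/\sqrt2$ in every layer. Consider the quantity $\|g-h\|^2+\epsilon^2[h]^2$. It does not increase under aggregation, by (4), or under node maps. It is convex in $(g,h)$, and at $(X,X)$ it equals $\epsilon^2[X]^2$. So it stays at most $\epsilon^2[X]^2$ when both states are mixed with $X$.

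For the lower bound, fix $\ell\ge2$. Take $\omega_{\ell-1}=1$, let $\phi_{\ell-1}$ be the identity, and set all later $\omega_j$ to zero. Both networks then enter layer $\ell$ with the signal $X$. Padding with zeros accommodates any widths, so $(Q_\ell,\dots,Q_L)$ is an $\epsilon$-sparsifier for (1). The same holds for $\ell=1$ by setting every $\omega_j$ to zero. Theorem 3.2 with $t=1$ gives $\operatorname{edges}(Q_\ell)\ge Nd/5$. ∎
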